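\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hn}{\mathsf{hn}}
\newcommand{\cor}{\mathsf{cor}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Root}{\mathsf{Root}}
\newcommand{\Double}{\mathsf{Double}}
\newcommand{\Base}{\mathsf{Base}}

\begin{document}

\title{On the Learning of Piecewise Horn Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horn formulas, decision trees and multivalued dependency formulas (MVDF) are all learnable with queries, whereas $2$-quasi-Horn formulas are as hard to learn as arbitrary CNF. In the three learnable classes, both the models and the non-models of the target are unions of few sets closed under intersection. We prove that this property alone suffices for learning in quasi-polynomial time. If $s$ such sets are enough, then a target in $n$ variables is PAC learnable with membership queries, under every distribution, in time $n^{O(\log s)}$. This covers the short CNFs that are equivalent to a disjunction of polynomially many Horn formulas, as well as decision trees whose nodes test Horn clauses. We then give a hierarchy that starts at Horn, contains MVDF in its second level and exhausts CNF, and we prove that every fixed level is exactly learnable in polynomial time. In particular, so are the disjunctions of any fixed number of Horn formulas. Finally, we show that MVDF is polynomial time learnable from entailments, which answers a question of Hermo and Ozaki.
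\end{abstract}

\section{Introduction}

A learner with membership queries may ask for the value of an unknown Boolean function at points of its own choice. In Angluin's exact model~\cite{Ang88} it also poses equivalence queries. In Valiant's PAC model~\cite{Val84} it instead receives examples drawn from an unknown distribution.

Two central positive results in these models concern restrictions of CNF. Horn formulas are learnable in polynomial time~\cite{AFP92}. So is the class CDNF of functions with both a short CNF and a short DNF, which includes decision trees~\cite{Bsh95}. Neither class contains the other, and the two algorithms work differently: the first intersects counterexamples and the second flips single bits. On the negative side, two unnegated literals per clause already make the problem as hard as for arbitrary CNF~\cite{AFP92}, where membership queries do not help under cryptographic assumptions~\cite{AK95}.

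Hermo and Ozaki~\cite{HO16} looked for the point between Horn and $2$-quasi-Horn at which learnability ends, and they placed MVDF on the learnable side. Their proof uses the fact that two models of an MVDF with a common false variable intersect in a model. Hence the models form a union of $n+1$ sets, each closed under intersection. The models of a DNF form such a union too, with one set per term, and so do the non-models of a CNF, with one set per clause. Thus Horn, CDNF and MVDF targets are all \emph{piecewise Horn}: the cube is covered by few intersection-closed sets on each of which the target is constant.

In this work we show that being piecewise Horn is enough for learning, even though the learner is never told which piece an example belongs to. Our results are the following.
\begin{enumerate}
\item A function with $s$ pieces is PAC learnable with membership queries, under every distribution, in time $n^{O(\log s)}$ (Theorem~\ref{th:main}). The pieces are arbitrary intersection-closed sets, and an even weaker condition suffices.
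\item There is a hierarchy $\text{Horn}=\Lc_1\subseteq\Lc_2\subseteq\cdots$ exhausting CNF whose fixed levels are exactly learnable in polynomial time (Theorem~\ref{th:exact}). The class MVDF lies in $\Lc_2$, and disjunctions of $k$ Horn formulas lie in $\Lc_k$.
\item MVDF is exactly learnable in polynomial time from entailments (Theorem~\ref{th:ent}). This is the problem left open in~\cite{HO16}.
\end{enumerate}
The first is our main result. It is a PAC result with quasi-polynomial running time, so it does not replace the polynomial time exact algorithms for Horn, CDNF and MVDF. It shows that the structure they share makes a much larger class learnable.

\medskip
\noindent{\bf Previous results.}
For a disjunction of even two Horn formulas, we know of no earlier bound better than the one for general CNF with $m$ clauses, which is $2^{O(n^{1/3}\log n\log m)}$~\cite{KS04} (see Table~\ref{tab}). Much more is known when the components are simpler. Disjunctions of $k$ terms are exactly learnable in time $\poly(n)2^{\tilde O(\sqrt k)}$~\cite{ANPS25}, and Boolean combinations of a fixed number of monotone DNFs in polynomial time~\cite{Bsh25}. Decision lists of monotone terms were studied in~\cite{GLR01}. Nested differences of intersection-closed classes were studied in~\cite{HSW90}, with algorithms based on the closure of a sample. For Horn formulas that closure can have exponentially many clauses, and learning Horn envelopes is as hard as learning CNF~\cite{BKOT23}.

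Our bound $n^{O(\log s)}$ is the one that Ehrenfeucht and Haussler~\cite{EH89} obtained, without queries, for ordinary decision trees with $s$ leaves. Removing the queries from our theorem would give a quasi-polynomial algorithm for all of CNF, because without queries Horn formulas are as hard as general ones~\cite{KLPV87}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Target (of polynomial size) & Earlier & This work\\
\hline
CNF equal to a disjunction of $\poly(n)$ Horn formulas & $2^{\tilde O(n^{1/3})}$ & $n^{O(\log n)}$, PAC\\
Disjunction of $O(1)$ Horn formulas & $2^{\tilde O(n^{1/3})}$ & $\poly(n)$, exact\\
MVDF, from entailments & open & $\poly(n)$, exact\\
\hline
\end{tabular}
\caption{Comparison with the best earlier bounds known to us}\label{tab}
\end{table}

The main proof uses three known tools: the Lov\'asz number of a graph~\cite{Lov79,GLS81}, smooth boosting~\cite{Imp95,TTV09}, and Yao's hybrid argument~\cite{Yao82}, applied as in Vadhan's reduction from learning to refutation~\cite{Vad17}. What we add is their use on intersections of examples, together with a recursion that ends after $O(\log n)$ levels. The exact algorithm keeps a sequence of negative examples as in~\cite{AFP92}. From~\cite{HO16} it takes the ideas of refining a counterexample before storing it and of treating positive intersections of stored examples as positive examples. Hierarchies defined by repeated restriction to Horn have been used for satisfiability in~\cite{GS88}.

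\section{Preliminaries}\label{sec:prelim}

\paragraph{Formulas}
Let $V$ be a set of $n\geq2$ variables. We identify an interpretation with its set $x\subseteq V$ of true variables. A clause is written $B\to P$, where $B$ is the set of negated variables and $P$, disjoint from $B$, is the set of unnegated variables, called \emph{heads}. We write $B\to\mathbf F$ if $P=\emptyset$. An interpretation $x$ \emph{violates} the clause if $B\subseteq x$ and $x\cap P=\emptyset$. A CNF is \emph{$k$-quasi-Horn} if its clauses have at most $k$ heads, and \emph{Horn} if $k=1$. The models of a Horn formula are closed under intersection. So are the interpretations that violate any one clause.

An \emph{mvd clause} has the form $X\to Y\vee Z$, where $X,Y,Z$ are disjoint sets with union $V$. We use the semantics of~\cite{HO16}. If $Y$ and $Z$ are non-empty, the mvd clause stands for the clauses $X\to\{y,z\}$ with $y\in Y$ and $z\in Z$. If exactly one is empty, it stands for the clauses $V\setminus\{v\}\to\{v\}$ with $v\in Y\cup Z$. If both are empty, it stands for $V\to\mathbf F$. An \emph{MVDF} is a conjunction of mvd clauses.

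Setting any variable $v$ to false turns an MVDF into a Horn formula. Indeed, if $Y$ and $Z$ are non-empty, then $X\to Y\vee Z$ becomes true when $v\in X$. It becomes equivalent to the clauses $X\to\{z\}$, $z\in Z$, when $v\in Y$, and symmetrically when $v\in Z$.

\paragraph{Learning}
A \emph{domain} is a family $\Omega\subseteq2^V$ closed under intersection. Unless we say otherwise, $\Omega=2^V$. A target is a function $f:\Omega\to\{-1,+1\}$, and its \emph{models} are the $x$ with $f(x)=+1$. A \emph{membership query} on $x\in\Omega$ returns $f(x)$. An \emph{equivalence query} on a hypothesis $h$ either confirms that $h=f$ or returns a point where they differ. An \emph{exact} learner must identify $f$ with these two kinds of queries.

A \emph{PAC} learner has membership queries and independent draws from an unknown distribution $D$ on $\Omega$. With probability at least $1-\delta$, it must output a program $h$ whose \emph{error} $\Pr_{x\sim D}[h(x)\neq f(x)]$ is at most $\varepsilon$. Our time bounds also bound the time needed to evaluate $h$. The \emph{correlation} of $g:2^V\to\{-1,0,1\}$ is $\cor_D(g)=\E_{x\sim D}[f(x)g(x)]$.

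\paragraph{Piecewise Horn Functions}
The next definition relaxes the idea of a piece. Two points of a piece must intersect in a point with the same label, but that point may lie in another piece.

\begin{definition}\label{def:hn}
A \emph{Horn colouring} of $f$ is a colouring of $\Omega$ such that $f(x)=f(y)=f(x\cap y)$ whenever $x$ and $y$ have the same colour. The \emph{Horn number} $\hn(f)$ is the least number of colours in a Horn colouring.
\end{definition}

The \emph{conflict graph} of $f$ has the models as vertices, and two models are adjacent if their intersection is not a model. Horn functions are those whose conflict graph has no edges.

\begin{lemma}\label{lem:classes}
\begin{enumerate}
\item If $\Omega$ is covered by $s$ intersection-closed sets on each of which $f$ is constant, then $\hn(f)\leq s$.
\item If $f$ has a CNF with $m$ clauses and its conflict graph is $t$-colourable, then $\hn(f)\leq m+t$. The graph is $t$-colourable whenever $f$ is a disjunction of $t$ Horn formulas, of any size.
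\item If $f$ is computed by a decision tree with $s$ leaves whose nodes test Horn clauses, then $\hn(f)\leq s$.
\item For every Boolean function $F$, we have $\hn(F(f_1,\ldots,f_d))\leq\prod_i\hn(f_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Point~1, colour $x$ by the first set that contains it. For Point~2, colour each non-model by a clause that it violates, and use a proper colouring on the models. For a disjunction of Horn formulas, colouring each model by a disjunct that it satisfies is proper. For Point~3, both outcomes of a test define intersection-closed sets, and hence so does each leaf. For Point~4, take the product of the colourings.
\end{proof}

Point~2 applies to Horn formulas with $t=1$, to CDNF with $t$ the number of terms, and to MVDF with $t=n+1$. Point~3 includes ordinary decision trees with Horn formulas at the leaves, and nested differences of Horn formulas of any depth.

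Functions of small Horn number need not have a short CNF or a short DNF. For example, let $H=\bigwedge_{i\leq r}(a_i\to b_i)$, which needs $2^r$ terms in DNF. The exclusive or of two disjoint copies of $H$ has both $H$ and $\neg H$ as restrictions, and its Horn number is at most $(r+1)^2$.

\section{Learning Piecewise Horn Functions from Interpretations}\label{sec:main}

In this section we learn a target $f$ with $\hn(f)\leq s$ on an arbitrary domain $\Omega$. We may assume that $s\geq2$ and that $s$ and $1/\varepsilon$ are powers of two. Put
\[
q=32s^2,\qquad \alpha=\frac1{4q^2},\qquad K=\frac4\alpha,\qquad \beta=K^{-4}.
\]
These parameters are fixed powers of $s$ up to constant factors. They do not depend on $n$.

The procedures below estimate expectations by sampling, and each such step fails with probability at most $\delta_0$. We state their guarantees assuming that no step fails. Lemma~\ref{lem:cost} fixes $\delta_0$ and accounts for the failures. Proofs not given here are in the appendix.

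For $w\subseteq V$, let $\up w=\{x\in\Omega\mid w\subseteq x\}$. For a distribution $D$, let $D\sqcap D$ be the distribution of $x\cap y$, where $x$ and $y$ are independent draws from $D$. The algorithm rests on two properties of this operation. The first is the identity
\begin{equation}\label{eq:square}
(D\sqcap D)(\up w)=D(\up w)^2 .
\end{equation}
The second is that a good hypothesis for $D\sqcap D$ gives a weak hypothesis for $D$.

To prove the second we use the Lov\'asz number $\vartheta$. For every graph $G$, the number $\vartheta(\overline G)$ lies between the clique number and the chromatic number of $G$~\cite{Lov79}, and it can be computed to within $1/4$ in deterministic polynomial time~\cite{GLS81}. Comparing the computed value with $s+1/2$ gives a polynomial time test $T$ such that
\begin{itemize}
\item $T(G)=1$ if $G$ is $s$-colourable, and
\item $T(G)=0$ if $G$ has a clique with $s+1$ vertices.
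\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $h$ have error at most $\alpha$ under $D\sqcap D$. From $h$ and $\poly(s,\log(1/\delta_0))$ labelled draws from $D$, one can construct $g:2^V\to\{-1,0,1\}$ with $\cor_D(g)\geq1/(4q)$. An evaluation of $g$ takes at most $q^2$ evaluations of $h$ and $\poly(s,n)$ further steps.
\end{lemma}

\begin{proof}
Suppose first that both labels have probability at least $1/4$ under $D$. For $\vec x=(x_1,\ldots,x_q)$ and $\vec b\in\{-1,+1\}^q$, let $G(\vec x,\vec b)$ be the graph on $\{i\mid b_i=+1\}$ in which distinct $i$ and $j$ are adjacent if $h(x_i\cap x_j)=-1$.

Draw $x_1,\ldots,x_q$ independently from $D$. For $0\leq i\leq q$, let $a_i$ be the probability that $T(G(\vec x,\vec b))=1$ when $b_j=f(x_j)$ for $j\leq i$ and the other $b_j$ are independent and uniform. With probability at least $1-\alpha q^2/2=7/8$, the hypothesis $h$ is correct on all pairwise intersections.

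Assume that $h$ is correct on them, and fix a Horn colouring of $f$ with $s$ colours. If all the $b_j$ are the true labels, then vertices of the same colour are not adjacent, so the graph is $s$-colourable. Hence $a_q\geq7/8$.

Now let all the $b_j$ be random, and let $N$ count the $j$ with $f(x_j)=-1$ and $b_j=+1$. Then $N$ is binomial with mean $\lambda\geq q/8=4s^2\geq16$. By Chebyshev's inequality, $\Pr[N\leq s^2]\leq16/(9\lambda)\leq1/9$. If $N>s^2$, then $s+1$ of these vertices have the same colour. They form a clique when $h$ is correct on all pairwise intersections. Hence $a_0\leq1/8+1/9$, and $a_q-a_0\geq1/2$.

We define a random function $g$. Choose $i\in\{1,\ldots,q\}$ uniformly, and choose $x_j$ and $b_j$ for $j\neq i$ as in the definition of $a_i$. Let $T(x,b)$ be the outcome of the test when $x_i=x$ and $b_i=b$, and put
\[
g(x)=T(x,+1)-T(x,-1).
\]
Then $f(x)g(x)=T(x,f(x))-T(x,-f(x))$. For fixed $i$ and $x\sim D$, the first term has expectation $a_i$, and the average of the two terms has expectation $a_{i-1}$. Therefore
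\[
\E_g[\cor_D(g)]=\frac1q\sum_{i=1}^q2(a_i-a_{i-1})\geq\frac1q .
\]
Since correlations are at most $1$, we have $\cor_D(g)\geq1/(2q)$ with probability at least $1/(2q)$.

Generate $O(q\log(1/\delta_0))$ such functions and add the two constants $\pm1$. Estimate each correlation to within $1/(8q)$ and return the function with the best estimate. If some label has probability below $1/4$, then one of the constants has correlation above $1/2$. So in all cases the result has correlation at least $1/(4q)$.
\end{proof}

We turn weak hypotheses into accurate ones by a standard form of boosting. It is important that the bound on $D'$ below does not depend on $\gamma$.

\begin{lemma}\label{lem:boost}
Let $1/\theta$ and $1/\gamma$ be powers of two. There is a procedure $\mathsf{Boost}(D,\theta,\gamma)$ that makes $O((\theta\gamma)^{-2})$ requests. Each request is a distribution $D'$ with $D'(x)\leq(4/\theta)D(x)$ for all $x$. It can be sampled with an expected number of at most $4/\theta$ labelled draws from $D$. If each request is answered by a function $g$ with $\cor_{D'}(g)\geq\gamma$, then the procedure returns a hypothesis with error at most $\theta$ under $D$.
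\end{lemma}

Lemmas~\ref{lem:transfer} and~\ref{lem:boost} reduce learning under $D$ to learning under distributions on smaller sets. This alone does not give an efficient algorithm. Each reduction costs a factor $\poly(s)$, and since boosting changes the distribution, the sets may shrink very slowly. We therefore allow a procedure to return, instead of a hypothesis, a large set of variables that are often true together.

\begin{definition}
A \emph{$(k,p)$-solver} receives a set $c\subseteq V$ and a sampler for a distribution $D$ on $\up c$. It returns either
\begin{enumerate}
\item a hypothesis with error at most $\alpha$ under $D$, or
\item a set $w\supseteq c$ with $|w\setminus c|\geq k$ and $D(\up w)\geq p$.
\end{enumerate}
\end{definition}

A solver with $k>n$ must return a hypothesis. We start with $k=1$.

\begin{lemma}\label{lem:base}
There is a $(1,1/(Kn))$-solver $\Base$ that makes no recursive calls.
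\end{lemma}

\begin{proof}
For each $v\notin c$, estimate $\Pr_D[v\in x]$ to within $1/(Kn)$. If some estimate is at least $2/(Kn)$, return $c\cup\{v\}$. Otherwise $\Pr_D[x\neq c]\leq3/K<\alpha$. In that case draw until $c$ appears, query it, and return the constant $f(c)$.
\end{proof}

Algorithms~\ref{alg:double} and~\ref{alg:root} build new solvers from a solver $A$. The first doubles $k$ but roughly squares $p$. The second keeps $k$ and roughly takes the square root of $p$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\For{each request $D'$ of $\mathsf{Boost}(D,\alpha,\beta/2)$}
\State Call $A(c,D')$
\If{it returns a hypothesis $h$} answer the request with $h$
\Else
\State Let $w$ be the returned set and call $A(w,\,D'\text{ conditioned on }\up w)$
\If{this call returns a set $w'$} \textbf{return} $w'$
\Else{} answer with the returned hypothesis on $\up w$, and $0$ elsewhere
\EndIf
\EndIf
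\EndFor
\State \textbf{return} the hypothesis of $\mathsf{Boost}$
\end{algorithmic}
\caption{\textbf{Function} $\Double(A)$ on input $(c,D)$}\label{alg:double}
\end{algorithm}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\For{each request $D'$ of $\mathsf{Boost}(D,\alpha,1/(4q))$}
\State Call $A(c,D'\sqcap D')$
\If{it returns a set $w$} \textbf{return} $w$
\Else{} apply Lemma~\ref{lem:transfer} to the returned hypothesis and answer with the result
\EndIf
\EndFor
\State \textbf{return} the hypothesis of $\mathsf{Boost}$
\end{algorithmic}
\caption{\textbf{Function} $\Root(A)$ on input $(c,D)$}\label{alg:root}
\end{algorithm}

\begin{lemma}\label{lem:double}
If $A$ is a $(k,\beta)$-solver, then $\Double(A)$ is a $(2k,\beta^2/K)$-solver.
\end{lemma}

\begin{proof}
A hypothesis returned by the first call has correlation at least $1-2\alpha\geq\beta/2$ under $D'$. If the first call returns $w$, then $D'(\up w)\geq\beta$. A hypothesis returned by the second call then gives an answer with correlation at least $\beta(1-2\alpha)\geq\beta/2$. So if no set $w'$ is ever returned, Lemma~\ref{lem:boost} gives a hypothesis with error at most $\alpha$.

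If $w'$ is returned, then $c\subseteq w\subseteq w'$, $|w'\setminus c|\geq2k$ and $D'(\up w')\geq\beta^2$. As $D'\leq KD$, we have $D(\up w')\geq\beta^2/K$.
\end{proof}

\begin{lemma}\label{lem:root}
If $A$ is a $(k,p)$-solver, then $\Root(A)$ is a $(k,\sqrt p/K)$-solver.
\end{lemma}

\begin{proof}
The set $\up c$ is closed under intersection, so $D'\sqcap D'$ is a valid input for $A$. If $A$ always returns a hypothesis, then Lemmas~\ref{lem:transfer} and~\ref{lem:boost} give a hypothesis with error at most $\alpha$ under $D$. If $A$ returns $w$, then $D'(\up w)\geq\sqrt p$ by~\eqref{eq:square}, and so $D(\up w)\geq\sqrt p/K$.
\end{proof}

Two applications of $\Root$ recover the probability lost by one application of $\Double$. Let $\ell=\lceil\log_2(n+1)\rceil$, and define
\[
A_0=\Root^{\ell}(\Base),\qquad A_{j+1}=\Root(\Root(\Double(A_j))).
\]

\begin{lemma}\label{lem:tower}
For every $j\geq0$, the procedure $A_j$ is a $(2^j,\beta)$-solver.
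\end{lemma}

\begin{proof}
By Lemma~\ref{lem:root} and induction, $i$ applications of $\Root$ turn a $(k,p)$-solver into a $(k,p^{2^{-i}}K^{-2})$-solver. For $p=1/(Kn)$ we have $p^{2^{-\ell}}\geq K^{-1}n^{-1/n}\geq K^{-2}$. So $A_0$ is a $(1,K^{-4})$-solver.

If $A_j$ is a $(2^j,K^{-4})$-solver, then $\Double(A_j)$ is a $(2^{j+1},K^{-9})$-solver. The two applications of $\Root$ raise the second parameter to $K^{-11/2}$ and then to $K^{-15/4}\geq\beta$.
\end{proof}

The learning algorithm runs $\mathsf{Boost}(D,\varepsilon,1/2)$ and answers each request $D'$ with $A_\ell(\emptyset,D')$. Since $2^\ell>n$, this call returns a hypothesis, and its correlation is at least $1-2\alpha\geq1/2$. Hence the final hypothesis has error at most $\varepsilon$.

It remains to bound the time. The recursion has depth $4\ell+1$, and each level multiplies the cost by a polynomial in $s$.

\begin{lemma}\label{lem:cost}
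The algorithm can be run in time $s^{O(\log n)}\poly(n,1/\varepsilon,1/\delta)$ so that, with probability at least $1-\delta$, it finishes and no step fails.
\end{lemma}

Every point that the algorithm draws, at any depth, is an intersection of draws from $D$, and it queries only such points. Since $s^{\log n}=n^{\log s}$, we obtain our main result.

\begin{theorem}\label{th:main}
Let $s\geq2$. On every domain $\Omega\subseteq2^V$, the functions of Horn number at most $s$ are PAC learnable with membership queries, under every distribution, in time
\[
n^{O(\log s)}\cdot\poly(1/\varepsilon,1/\delta).
\]
The learner is given $s$, needs no description of $\Omega$, and queries only intersections of random examples.
\end{theorem}

By Lemma~\ref{lem:classes} we have the following, where we omit the factor $\poly(1/\varepsilon,1/\delta)$.

\begin{corollary}
The following targets are PAC learnable with membership queries under every distribution:
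\begin{enumerate}
\item CNFs with $m$ clauses and a $t$-colourable conflict graph, in particular those equivalent to a disjunction of $t$ Horn formulas, in time $n^{O(\log(m+t))}$;
\item decision trees with $s$ leaves whose nodes test Horn clauses, in time $n^{O(\log s)}$;
\item arbitrary Boolean combinations of $d$ functions of Horn number at most $s$, in time $n^{O(d\log s)}$.
\end{enumerate}
The same bounds hold if examples and queries are confined to the models of an unknown Horn theory of any size.
\end{corollary}

\section{Exact Learning of a Hierarchy above Horn}\label{sec:exact}

We now turn to polynomial time and to the exact model. For $B\subseteq V$ and $v\notin B$, let $f[B,v]$ be the function of the remaining variables obtained by setting $B$ to true and $v$ to false.

\begin{definition}\label{def:level}
Let $m\geq1$. The class $\Lc_0(m)$ consists of the functions with no models. For $k\geq1$, a function $f$ is in $\Lc_k(m)$ if it has a $k$-quasi-Horn CNF $\varphi$ with at most $m$ clauses such that $f[B,v]\in\Lc_{k-1}(m)$ for every clause $B\to P$ of $\varphi$ and every $v\in P$.
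\end{definition}

\begin{lemma}\label{lem:levels}
The classes $\Lc_k(m)$ grow with $k$ and $m$ and are closed under fixing variables. Moreover:
\begin{enumerate}
\item $\Lc_1(m)$ is the class of Horn formulas with at most $m$ clauses, and $\Lc_{n+1}(m)$ contains every CNF with at most $m$ clauses in $n$ variables;
\item every MVDF with $r\geq1$ mvd clauses is in $\Lc_2(rn^2)$;
\item a CNF with at most $m$ clauses whose conflict graph has no clique with $k+1$ vertices is in $\Lc_k(m)$;
\item a disjunction of $k$ Horn formulas with at most $r\geq1$ clauses each is in $\Lc_k(r^k)$.
\end{enumerate}
\end{lemma}

We define a \emph{$k$-learner} by induction on $k$. It holds a $k$-quasi-Horn hypothesis, processes counterexamples, and may \emph{give up}. It may be run on any function. The $0$-learner holds the empty clause and gives up on its first counterexample.

Let $k\geq1$ and $M=2^km$. We add a symbol $\bot$ that belongs to no interpretation, put $V^+=V\cup\{\bot\}$, and let $f[B,\bot]$ be the result of setting $B$ to true. The $k$-learner keeps the following data.
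\begin{itemize}
\item A set $W$ of interpretations, initially $\{V\}$. An interpretation $x$ is \emph{safe} if $x\cap w$ is a model for all $w\in W$. This is checked with $|W|$ membership queries. We also declare $V^+$ safe.
\item A sequence of \emph{slots} $(z_i,A_i,p_i)$, initially empty, where $z_i$ is an interpretation and $z_i\subseteq A_i\subseteq p_i\subseteq V^+$.
\item For each slot $i$ and each $v\in A_i\setminus z_i$, a $(k-1)$-learner for $f[z_i,v]$. We call it a \emph{child}. It is \emph{responsible} for the $x$ with $z_i\subseteq x$ and $v\notin x$.
\end{itemize}
Each clause $B\to P$ in the hypothesis of this child contributes the clause $z_i\cup B\to P\cup\{v\}$ to the hypothesis of the learner, with $\bot$ omitted. Thus an interpretation is accepted exactly when all children responsible for it accept it. An interpretation $x$ is \emph{free} if no child is responsible for it, that is, if $z_i\subseteq x$ implies $A_i\subseteq x$ for all $i$.

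Algorithm~\ref{alg:exact} processes a counterexample. The learner gives up if it is about to hold more than $M$ slots or to restart more than $M$ times.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\If{$x$ is not free}
\State Pass $x$ to a responsible child, say for $f[z_i,v]$, that misclassifies it
\State If this child gives up, delete $v$ from $A_i$; \textbf{return} \label{l:discard}
\EndIf
\While{some $z_i$ is incomparable with $x$ and $x\cap z_i$ is unsafe} \label{l:refine}
\State $x:=x\cap z_i$
\EndWhile
\If{no slot has $x\subsetneq z_i$}
\State Append the slot $(x,V^+,V^+)$ and start its children; \textbf{return} \label{l:append}
\EndIf
\State Let $i$ be the least index with $x\subsetneq z_i$
\For{each $j>i$ such that $x\subseteq z_j$ and $y:=z_i\cap z_j$ is safe}
\If{$p_i\cap y$ is safe} $p_i:=p_i\cap y$ and $A_i:=A_i\cap y$ \label{l:meet}
\Else
\State Choose $w\in W$ such that $p_i\cap y\cap w$ is not a model
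\State \emph{Restart}: add $y\cap w$ to $W$ and erase all slots; \textbf{return} \label{l:restart}
\EndIf
\EndFor
\State Set $z_i:=x$ and replace the children of slot $i$ by new ones \label{l:replace}
\end{algorithmic}
\caption{The $k$-learner on a counterexample $x$}\label{alg:exact}
\end{algorithm}

A counterexample that is not free is misclassified by some responsible child, by the form of the hypothesis. A free counterexample is accepted by the hypothesis, so it is a non-model and is unsafe.

For the next two lemmas, let $f\in\Lc_k(m)$, let $\varphi$ be as in Definition~\ref{def:level}, and assume by induction that $(k-1)$-learners never give up on functions in $\Lc_{k-1}(m)$. The safe interpretations are exactly the models of
\[
\psi_W=\{B\to P\cap w\ \mid\ B\to P\in\varphi,\ w\in W,\ B\subseteq w\}.
\]
For every $W$, these clauses come from one fixed set of at most $2^km=M$ clauses.

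\begin{lemma}\label{lem:restart}
Every element of $W\setminus\{V\}$ is a model of $f$, and there are at most $M$ restarts.
\end{lemma}

\begin{proof}
In Line~\ref{l:restart} the set $y$ is safe, so $y\cap w$ is a model. Also $p_i\neq V^+$, since $p_i\cap y$ is unsafe. So $p_i$ is an interpretation, and it is safe by the test in Line~\ref{l:meet}. Let $B\to P\in\varphi$ be violated by $p_i\cap y\cap w$. After the restart, $\psi_W$ contains $B\to P\cap y\cap w$. This clause is new, because $p_i$ violates it and $p_i$ was safe.
\end{proof}

\begin{lemma}\label{lem:inv}
After each counterexample the following hold:
\begin{enumerate}
\item each $z_i$ is unsafe;
\item if $z_i$ violates a clause of $\psi_W$, then no interpretation containing $A_i$ violates that clause;
\item if $i<j$, then $z_i\cap z_j$ is safe or $A_i\subseteq z_j$.
\end{enumerate}
\end{lemma}

Suppose that $z_i$ and $z_j$, with $i<j$, violate the same clause of $\psi_W$. Then $z_i\cap z_j$ violates it too, and $A_i\not\subseteq z_j$ by Point~2. This contradicts Point~3. So, by Point~1, the learner never needs more than $M$ slots. Together with Lemma~\ref{lem:restart}, this shows that the $k$-learner never gives up on a function in $\Lc_k(m)$, which completes the induction.

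We now bound the number $E_k$ of counterexamples that a $k$-learner receives on an \emph{arbitrary} function. We have $E_0=1$. The restarts divide a run into at most $M+1$ phases. In a phase there are at most $M$ slots, and each $z_i$ shrinks at most $n$ times. So a phase has at most $M(n+1)+1$ free counterexamples, and each starts at most $n+1$ children. Every other counterexample is passed to a child. Hence
\[
E_k\leq(M+1)\bigl(M(n+1)+1\bigr)\bigl(1+(n+1)E_{k-1}\bigr),
\]
which gives $E_k\leq(2^kmn)^{O(k)}$. The hypothesis has at most $(M(n+1))^k$ clauses, and one counterexample is processed in time $(2^kmn)^{O(k)}$. If $m$ is unknown, we double a guess whenever the learner gives up.

\begin{theorem}\label{th:exact}
The class $\Lc_k(m)$ is exactly learnable with membership and equivalence queries in deterministic time $(2^kmn)^{O(k)}$, using $k$-quasi-Horn hypotheses. In particular, for every fixed $k$, disjunctions of $k$ Horn formulas are polynomial time exactly learnable.
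\end{theorem}

\subsection{An Example Run}

Let $V=\{1,2,3,4\}$ and write sets as strings. The target
\[
\{1\to2\vee3,\quad123\to\mathbf F,\quad124\to\mathbf F\}
\]
is in $\Lc_2(3)$. Throughout this run $W=\{V\}$, so the safe interpretations are the models.

Suppose that the first counterexamples are $123$ and $124$. Their intersection $12$ is safe, so they become $z_1$ and $z_2$. Let the next counterexample be $1$. It lies below both slots and replaces $z_1$. If $A_1$ remained $V^+$, Point~3 of Lemma~\ref{lem:inv} would fail. Line~\ref{l:meet} prevents this by setting $A_1=p_1=12$. Now $123$ is free again, and when it is next returned it becomes $z_3$.

From then on no non-model is free, so all counterexamples go to children. The child for $f[1,2]$ learns that variable $3$ must be true, which gives $1\to2\vee3$. The children for $f[124,\bot]$ and $f[123,\bot]$ give the other two clauses.

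\section{Learning MVDF from Entailments}\label{sec:ent}

When learning from entailments, a membership query asks whether the target MVDF $\Tc$ entails a given mvd clause. A counterexample to a hypothesis $\Hc$ is an mvd clause entailed by exactly one of $\Tc$ and $\Hc$. Hermo and Ozaki~\cite[Theorem~8]{HO16} proved that MVDF is polynomial time exactly learnable from interpretations, with MVDF hypotheses. We reduce learning from entailments to that problem. The obstacle that they identify is to decide, with entailment queries, whether an interpretation is a model.

Call $S\subseteq V$ \emph{connected} for $\Tc$ if $|S|=1$, or if $|S|\geq2$ and $V\setminus S$ is a model of $\Tc$. Say that $X\to Y\vee Z$ \emph{splits} $S$ if $S\subseteq Y\cup Z$ and $S$ meets both $Y$ and $Z$. A non-empty set is connected exactly when no mvd clause of $\Tc$ splits it.

The union of two intersecting connected sets is connected: if it lies in $Y\cup Z$, then each of the two sets lies within one side, and the sides agree. So every $U\subseteq V$ is partitioned into its maximal connected subsets, which we call its \emph{components}. In database terms, they form the dependency basis of $V\setminus U$~\cite{Bee80}. For non-empty $Y$ and $Z$ it follows that
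\begin{equation}\label{eq:comp}
\Tc\models X\to Y\vee Z\quad\text{if and only if}\quad Y\text{ is a union of components of }Y\cup Z.
\end{equation}

\begin{lemma}\label{lem:mem}
With $O(n^2)$ entailment queries one can compute the components of any $U\subseteq V$, and decide whether a given interpretation is a model of $\Tc$.
\end{lemma}

\begin{proof}
We add the variables of $U$ one at a time. Let $C_1,\ldots,C_r$ be the components of $S$, and let $S'=S\cup\{v\}$ with $v\notin S$. A component of $S'$ that avoids $v$ is a maximal connected subset of $S$, so it is one of the $C_i$. The remaining $C_i$, together with $v$, form one further component. By~\eqref{eq:comp}, $C_i$ is a component of $S'$ exactly when $\Tc\models(V\setminus S')\to C_i\vee(S'\setminus C_i)$. So each variable costs at most $n$ queries.

If $x$ has at least two false variables, then $x$ is a model exactly when $V\setminus x$ has a single component. Otherwise $x$ is the only interpretation violating $V\to\mathbf F$, or the only one violating some $V\setminus\{v\}\to v$, and one query suffices.
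\end{proof}

\begin{lemma}\label{lem:eq}
From an mvd clause entailed by exactly one of $\Tc$ and $\Hc$, one can compute in polynomial time, using entailment queries, an interpretation on which $\Tc$ and $\Hc$ differ.
\end{lemma}

\begin{proof}
Let the clause be $X\to Y\vee Z$. If $Y$ or $Z$ is empty, then at most $n$ interpretations violate it, and we test each of them with Lemma~\ref{lem:mem}.

Otherwise, compute the components of $Y\cup Z$ for both formulas. For $\Tc$ use Lemma~\ref{lem:mem}. For $\Hc$, start with the single block $Y\cup Z$, and cut a block in two whenever a clause of $\Hc$ splits it. No connected set is ever cut and the final blocks are connected, so they are the components. By~\eqref{eq:comp}, the formula that does not entail the clause has a component $S$ meeting both $Y$ and $Z$. Then $V\setminus S$ is a model of that formula. It violates the clause, so it is not a model of the other formula.
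\end{proof}

Lemmas~\ref{lem:mem} and~\ref{lem:eq} let us answer all queries of the algorithm of Hermo and Ozaki.

\begin{theorem}\label{th:ent}
MVDF is polynomial time exactly learnable from entailments, with MVDF hypotheses.
\end{theorem}

\section{Discussion}

Counting unnegated literals takes us from Horn to the full difficulty of CNF in a single step. The conflict graph gives a finer scale. For CNFs of polynomial size, bounded clique number implies exact learnability in polynomial time, and quasi-polynomial chromatic number implies PAC learnability with membership queries in quasi-polynomial time.

We do not know whether Theorem~\ref{th:main} holds in the exact model, or whether its running time can be made polynomial in $n$ and $s$. The size of the class is no obstacle. Suppose that two functions of Horn number at most $s$ agree on all interpretations with fewer than $j$ true variables. Then they differ on at most $s^2$ interpretations with exactly $j$ true variables. Otherwise two of these would have the same colour in both colourings, and the functions would differ on their intersection. So there are only $2^{O(s^2n^2)}$ such functions, and polynomially many examples suffice if time is ignored. A polynomial time algorithm would learn Horn, CDNF and MVDF at once.

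\appendix

\section{Proofs for Section~\ref{sec:main}}

The first proof is the usual potential argument for boosting (compare~\cite{TTV09}). We include it to fix the constants and the way in which the requests are sampled.

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $\eta=\theta\gamma/2$. The procedure keeps a function $Q:2^V\to[-1,1]$, initially $0$. Put $\mu(x)=(1-f(x)Q(x))/2\in[0,1]$ and $\bar\mu=\E_D[\mu]$. Each round begins by estimating $\bar\mu$ to within $\theta/8$.

If the estimate is at most $3\theta/8$, return the sign of $Q$, with sign $+1$ at zero. A misclassified point has $\mu(x)\geq1/2$, so the error is at most $2\bar\mu\leq\theta$.

Otherwise $\bar\mu\geq\theta/4$. Request $D'=\mu D/\bar\mu$, which is at most $(4/\theta)D$. To sample it, draw $x$ from $D$ and keep it with probability $\mu(x)$. This probability is a multiple of $\eta/2$, so fair coins realize it exactly. Given the answer $g$, replace $Q$ by $Q+\eta g$ truncated to $[-1,1]$.

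Since $f-Q=2\mu f$, we have $\E_D[(f-Q)g]=2\bar\mu\,\cor_{D'}(g)\geq\eta$. Therefore
\[
\E_D[(f-Q-\eta g)^2]\leq\E_D[(f-Q)^2]-2\eta^2+\eta^2 .
\]
Truncation does not increase the distance to $f$. The quantity $\E_D[(f-Q)^2]$ starts at $1$ and falls by at least $\eta^2$ in each completed round, so there are at most $\eta^{-2}+1$ requests.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Consider the run up to its first failure. Below the outer call of $\mathsf{Boost}$, the calls of solvers form a tree of depth $d=4\ell+1$. There is a number $b=s^{O(1)}$, independent of $n$ and $\delta_0$, such that every call of $\Root$ or $\Double$ has the following properties.
\begin{enumerate}
\item It makes at most $b$ calls.
\item Its function $Q$, and hence its hypothesis, is evaluated with at most $b$ evaluations of hypotheses returned by those calls and $\poly(s,n)$ further steps. No queries are needed for this.
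\item One draw from a distribution that it passes down takes, in expectation, at most $b$ draws from its own distribution. Each of these is followed by one membership query and one evaluation of $Q$. The expected number is at most $K$ for $D'$, at most $2K$ for $D'\sqcap D'$, and at most $K/\beta$ for $D'$ conditioned on $\up w$.
\end{enumerate}
The outer call has the same properties with $b\cdot\poly(1/\varepsilon)$ in place of $b$. By induction along the tree, the number of calls, the time of any evaluation and the expected time of any draw are all at most $R=b^{O(d)}\poly(n,1/\varepsilon)$.

Each call also performs $\poly(s,n,1/\varepsilon)$ steps that may fail, namely estimates and applications of Lemma~\ref{lem:transfer}. By Hoeffding's inequality, each needs $\poly(s,n,1/\varepsilon,\log(1/\delta_0))$ draws and evaluations. Drawing and evaluating never call a solver, so this factor is paid once and does not compound with the depth.

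Thus at most $N=R\cdot\poly(s,n,1/\varepsilon)$ steps may fail. With $\delta_0=\delta/(2N)$, the probability of a failure is at most $\delta/2$. The expected time until the algorithm finishes or first fails is at most $\tau=s^{O(\log n)}\poly(n,1/\varepsilon,\log(1/\delta))$. We stop the algorithm after $2\tau/\delta$ steps. By Markov's inequality, this adds at most $\delta/2$ to the probability of not succeeding.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
The empty clause shows that $\Lc_0(m)\subseteq\Lc_1(m)$. Monotonicity in $k$ and $m$ then follows by induction on $k$.

For closure under a partial assignment $\rho$ we also use induction on $k$. The case $k=0$ is clear. For $k\geq1$, simplify $\varphi$ by $\rho$. A remaining clause $B'\to P'$ comes from a clause $B\to P$ such that $\rho$ sets $B\setminus B'$ to true and $P'\subseteq P$. For $v\in P'$, the function $(f|_\rho)[B',v]$ is a restriction of $f[B,v]$, so it is in $\Lc_{k-1}(m)$.

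\emph{Point 1.} If $B\to\{v\}$ is a clause of $f$, then $f[B,v]$ has no models. This gives the first claim. The second follows by induction on the number of variables, since $f[B,v]$ has fewer variables than $f$ and the constants are in $\Lc_1(m)$.

\emph{Point 2.} An MVDF with $r$ mvd clauses is a $2$-quasi-Horn CNF with at most $rn^2$ clauses. As noted in Section~\ref{sec:prelim}, setting any variable to false gives a Horn formula, and this formula has at most $rn^2$ clauses.

\emph{Point 3.} We use induction on $k$. If $k=0$, there are no models. Let $k\geq1$. Delete heads from clauses for as long as the function stays the same. Then for each clause $B\to P$ and each $v\in P$ there is a model $a_v\supseteq B$ with $a_v\cap P=\{v\}$. These models form a clique in the conflict graph, so $|P|\leq k$. Every model $x\supseteq B$ with $v\notin x$ is adjacent to $a_v$, because $x\cap a_v$ violates $B\to P$. So the conflict graph of $f[B,v]$ has no clique with $k$ vertices. This function has a CNF with at most $m$ clauses, and hence it is in $\Lc_{k-1}(m)$.

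\emph{Point 4.} Distribution gives a CNF with at most $r^k$ clauses. The conflict graph is $k$-colourable, so Point~3 applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
A restart erases all slots, so we may consider a single phase, in which $W$ is fixed. A free counterexample is unsafe, and the loop in Line~\ref{l:refine} keeps it unsafe. This gives Point~1. By inspection of the algorithm, each $p_i$ is safe, $z_i\subseteq A_i\subseteq p_i$, and all three sets only shrink.

\emph{Point 2.} Let $z_i$ violate $B\to P\cap w$, where $B\to P\in\varphi$, $w\in W$ and $B\subseteq w$. We choose an element $v\in p_i$ as follows.
\begin{itemize}
\item If $P\cap w\neq\emptyset$, then $p_i$ contains some $v\in P\cap w$, since $p_i$ is safe and contains $B$.
\item If $P\cap w=\emptyset$, then $P=\emptyset$, since $w$ is $V$ or a model by Lemma~\ref{lem:restart}. No interpretation containing $B$ is then safe, so $p_i=V^+$. Take $v=\bot$.
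\end{itemize}
In both cases $f[B,v]\in\Lc_{k-1}(m)$. It suffices to show that $v\in A_i$. If not, then $v$ was deleted in Line~\ref{l:discard}, because Line~\ref{l:meet} would also have removed it from $p_i$. At that time the slot held some $z\supseteq z_i\supseteq B$, and the child for $f[z,v]$ gave up. But $f[z,v]$ is a restriction of $f[B,v]$, so it is in $\Lc_{k-1}(m)$ by Lemma~\ref{lem:levels}. This contradicts the assumption on $(k-1)$-learners.

\emph{Point 3.} We use induction on the number of counterexamples. Line~\ref{l:discard} only shrinks some $A_i$, which preserves the claim. So let $x$ be free. We first show that, before $x$ is processed,
\[
(\ast)\qquad\text{if }h\neq i\text{ and }z_h\subseteq z_i,\text{ then }h<i\text{ and }A_h\subseteq z_i .
\]
Indeed, $z_h\cap z_i=z_h$ is unsafe. If $i<h$, then Point~3 gives $A_i\subseteq z_h\subseteq z_i$, contrary to Points~1 and~2. So $h<i$, and Point~3 gives $A_h\subseteq z_i$.

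The loop in Line~\ref{l:refine} keeps $x$ free. To see this, suppose that $z_h\subseteq x\cap z_i$, where $z_i$ is incomparable with $x$. Then $h\neq i$, so $A_h\subseteq z_i$ by $(\ast)$. Also $A_h\subseteq x$, as $x$ is free. Hence $A_h\subseteq x\cap z_i$.

When the loop ends, every slot $h$ therefore satisfies one of the following:
\[
\text{(a) }A_h\subseteq x;\qquad\text{(b) }x\cap z_h\text{ is safe};\qquad\text{(c) }x\subsetneq z_h .
\]
If $x$ is appended in Line~\ref{l:append}, then (a) or (b) holds for every earlier slot, which is Point~3 for the new pairs.

Suppose instead that $x$ replaces $z_i$ in Line~\ref{l:replace}. For $h<i$, case (c) is excluded by the choice of $i$, so Point~3 holds for the pair $(h,i)$. Now let $j>i$, and write $z_i$ for the value before the replacement. Case (a) would give $z_j\subseteq x\subseteq z_i$, contrary to $(\ast)$. Case (b) is Point~3 for the pair $(i,j)$. In case (c), the induction hypothesis says that $A_i\subseteq z_j$ or that $z_i\cap z_j$ is safe. If it is safe, then Line~\ref{l:meet} intersects $A_i$ with it. Either way, $A_i\subseteq z_j$ after the replacement. All other pairs are unchanged.
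\end{proof}

\end{document}
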